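# The Optimal Gap for Differentially Private Top-k Selection on Unknown Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carvalho, Wang, Gondara and Miao showed that $k$ of the $\bar k$ most frequent elements of an unknown domain can be released under $(\varepsilon,\delta)$-differential privacy, with probability $1-\beta$, when two consecutive counts differ by $1+4\ln(\bar k/(\delta\beta))/\varepsilon$ at some position between $k$ and $\bar k$. We show that a gap of $1+\ln(\Lambda^2/(\delta\beta))/\varepsilon$ suffices, where $\Lambda\le 1+k\ln(\bar k/k)$. This is smaller for all parameters, and it is only doubly logarithmic in $\bar k$. We then determine the smallest gap that any algorithm working from the counts can achieve, including the leading constant of every term. For fixed $\varepsilon\le1$ and $\delta\to0$, uniformly in $k$, $\bar k$ and $\beta\le 1/2$, it is

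$$\frac{1+o(1)}{\varepsilon}\left(\ln\frac1\delta+\ln\frac1{\max\{\beta,\delta\}}+\ln\min\{k,\bar k-k+1\}+2\ln\ln\frac{e\bar k}{k}\right).$$

## 1 INTRODUCTION

An analyst who asks for the most visited places or the most read articles often has no list of possible answers. The database returns its $\bar k$ largest counts, and a privacy layer must turn them into $k$ elements that are safe to publish. This is top-$k$ selection on an unknown domain [1]. Differential privacy (DP) [2] is delicate here, because one user can change every count, and can also change which elements the privacy layer sees.

A large drop between consecutive counts helps, since no single user can change the set of elements above it. The Top Stable algorithm (**TS**) of Carvalho et al. [3] searches for such a drop and releases an unordered set from above it. Their Theorems 3.2 and 4.1 show that **TS** is $(\varepsilon,\delta)$-DP and returns $k$ of the top $\bar k$ elements with probability $1-\beta$, provided the sorted counts satisfy

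$$h_i-h_{i+1}\ \ge\ 1+\frac4\varepsilon\left(\ln\bar k+\ln\frac1\delta+\ln\frac1\beta\right)\quad\text{for some }k\le i\le\bar k. \tag{1}$$

The term $\ln\bar k$ pays for finding the position $i$. But the position is not part of the requested output, and $k$ random elements from the top $i$ reveal little about it. We use this to reduce the term exponentially, and then find the best possible form of (1).

### 1.1 CONTRIBUTIONS

Our first algorithm, Envelope Stable (**ES**), replaces (1) by

$$h_i-h_{i+1}\ \ge\ 1+\frac1\varepsilon\left(2\ln\Big(1+k\ln\frac{\bar k}{k}\Big)+\ln\frac1\delta+\ln\frac1\beta\right) \tag{2}$$

for all $\varepsilon>0$ and $\delta,\beta\in(0,1)$ (Theorems 3.2 and 4.1). It reads the same $\bar k+1$ counts as **TS**. Like **TS** in its basic setting, it returns a uniformly random $k$-subset of a true top-$i$ set.

We then characterize the least sufficient gap $G^*$, defined in Section 2.2. Throughout the paper,

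$$s=\min\{k,\bar k-k+1\},\qquad \ell=1+\ln\frac{\bar k}{k},\qquad \Gamma=\ln\frac1\delta+\ln\frac1{\max\{\beta,\delta\}}+\ln s+2\ln\ell .$$

Suppose that

$$0<\varepsilon\le1,\qquad 0<\delta\le\varepsilon^2/10,\qquad 0\le\beta\le1/2. \tag{3}$$

Theorems 4.2 and 5.3 show that, for all $1\le k\le \bar k$ and with absolute implied constants,

$$\Gamma-O\!\left(\ln\frac\Gamma\varepsilon+\frac{\Gamma}{\ln(1/\delta)}\right)\ \le\ \varepsilon G^*\ \le\ \Gamma+O\!\left(\ln\frac\Gamma\varepsilon\right). \tag{4}$$

Since $\Gamma\ge\ln(1/\delta)$, this gives the formula in the abstract. The upper bound uses only the top $\bar k+1$ counts. The lower bound holds even for algorithms that see the whole histogram.

### 1.2 RELATED WORK

The closest work is [3], which combines the sparse vector technique with stability tests [4, 5]. Zhu and Wang [6] instead choose the position by the exponential mechanism [7] and then run a Gaussian test. Their utility theorem is conditional on the gap at the chosen position. Choosing that position costs a further term of order $\ln(\bar k)/\varepsilon$ in the worst case.

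Other guarantees assume a large *spread* $h_k-h_{\bar k+1}$, which is a weaker kind of hypothesis than one large gap. Durfee and Rogers [1] need a spread that grows like $\sqrt k\,\ln\bar k$. For $k=1$, Cohen et al. [8, Theorem 7] need a spread of $O(\ln(\bar k/(\delta\beta))/\varepsilon)$. Applied to our problem, both are again logarithmic in $\bar k$.

When $\bar k=k$ there is a single stable query, for which the optimal release rule is known [9, 10]. This accounts for the first two terms of $\Gamma$. What is new in (4) is the cost of the search, $\ln s+2\ln\ell$, and the fact that the costs simply add. The fingerprinting lower bounds of [11, 12] identify the scale $\sqrt k\ln(\bar k/k)$ for selection without a gap. Our lower bound concerns inputs that have a gap, and is proved by a symmetry argument.

We borrow several ideas. The quantity $\Lambda$ is a Shtarkov sum, from universal coding [13]. Envelopes of output distributions are used to build private mechanisms in [14, 15]. Ding et al. [16] showed that selection can yield extra information at no additional privacy cost, which is similar in spirit to our Lemma 3.1. One branch of our second algorithm is the peeling method of [1], and the correction for very small $\beta$ follows [8].

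## 2 PRELIMINARIES

We first collect the standard privacy tools, and then define the selection problem.

### 2.1 DIFFERENTIAL PRIVACY

Each user holds a finite subset of a countably infinite domain. The histogram $c$ records the number $c_a$ of users who hold each element $a$. Two histograms are *neighbors* if they differ by the addition or removal of one user, that is, if $c'-c$ or $c-c'$ is a $0/1$ vector. Except in Section 6, a mechanism is a randomized function of the histogram.

**Definition 2.1** (Differential privacy [2, 17])**.** *Write $X\preceq_{\varepsilon,\delta}X'$ if $\Pr[X\in O]\le e^\varepsilon\Pr[X'\in O]+\delta$ for every event $O$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathcal M(c)\preceq_{\varepsilon,\delta}\mathcal M(c')$ for all neighbors $c,c'$.*

We use four standard facts. The two composition facts apply to any fixed pair of inputs $c,c'$.

- **Group privacy** [17]. If $\mathcal M$ is $(\varepsilon,\delta)$-DP and all entries of $c'-c$, or all entries of $c-c'$, lie in $\{0,\dots,t\}$, then $\Pr[\mathcal M(c)\in O]\le e^{\varepsilon t}(\Pr[\mathcal M(c')\in O]+\delta/\varepsilon)$.

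- **Basic composition.** Suppose a first stage satisfies $\preceq_{\varepsilon_1,\delta_1}$, and a second satisfies $\preceq_{\varepsilon_2,\delta_2}$ given any first outcome that is possible under $c$. Then the pair satisfies $\preceq_{\varepsilon_1+\varepsilon_2,\delta_1+\delta_2}$. (If $p,p'$ are the conditional probabilities of an event, use $p\le\min\{1,e^{\varepsilon_2}p'\}+\delta_2$ and integrate over the first stage.)

- **Advanced composition** [17, Theorem 3.20]. Suppose each of $t$ adaptive steps satisfies $\preceq_{\lambda,\zeta}$ in both directions. Then for any $\zeta'\in(0,1)$ their composition satisfies $\preceq_{\varepsilon',\,t\zeta+\zeta'}$, where $\varepsilon'=\lambda\sqrt{2t\ln(1/\zeta')}+t\lambda(e^\lambda-1)$.

- **Truncated Laplace noise** [18, Theorem 1]. For $\lambda\le1$ and $\zeta\le1/10$ there is a noise $\mathrm{TLap}(\lambda,\zeta)$, of absolute value at most $\ln(1/\zeta)/\lambda$, whose addition makes any sensitivity-1 query $(\lambda,\zeta)$-DP.

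### 2.2 STABILITY AND GAPS

Rank the elements by decreasing count, breaking ties by a fixed enumeration of the domain. Let $h_i$ be the $i$th largest count, $T_i$ the set of the first $i$ elements, and $g_i=h_i-h_{i+1}$ the *gap* at position $i$. Primes denote the same quantities for $c'$.

Adding a user raises each $h_i$ by 0 or 1. So each $h_i$ and each difference $h_i-h_j$ has sensitivity 1. Also, as observed in [3], for neighbors $c,c'$,

$$g_i\ge2\quad\Longrightarrow\quad g_i'\ge1\ \text{ and }\ T_i'=T_i. \tag{5}$$

**Definition 2.2.** *An output is correct if it is a $k$-element subset of $T_{\bar k}$. A mechanism is $(G,\beta)$-useful if its output is correct with probability at least $1-\beta$ whenever $\max_{k\le i\le\bar k}g_i\ge G$. We write $G^*$ for the least positive integer $G$ such that some $(\varepsilon,\delta)$-DP mechanism is $(G,\beta)$-useful.*

This is the guarantee that Theorem 4.1 of [3] gives for **TS**.

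## 3 PRIVATE TOP-K SELECTION

### 3.1 THE ENVELOPE ALGORITHM

Each position $i$ proposes a distribution $P_i$ over outputs, with a weight that grows with $g_i$. We combine the proposals by a pointwise maximum, so that positions with similar proposals are largely paid for only once.

Let $(P_i)_{i\in I}$ be finitely many distributions on a finite set, and let $\Lambda=\sum_y\max_iP_i(y)\ge1$. For positive weights $w=(w_i)_{i\in I}$ and $A\ge0$, define

$$v(x,A)=x\min\{A,\Lambda x\},\qquad \Phi(w,A)=A^2+\sum_y\max_{i\in I}P_i(y)\,v(w_i,A).$$

The function $\Phi(w,\cdot)$ is continuous and strictly increasing, with $\Phi(w,0)=0$ and $\Phi(w,1)>1$. Let $A(w)\in(0,1)$ be the point where it equals 1. This defines a probability distribution

$$Q_w(\bot)=A(w)^2,\qquad Q_w(y)=\max_{i\in I}P_i(y)\,v(w_i,A(w)).$$

The cap $v(x,A)\le\Lambda x^2$ keeps unstable outputs unlikely. The implicit choice of $A$ lets the search and the stability test share a single budget $\varepsilon$.

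---

**Algorithm 1 ES:** Envelope Stable, with parameters $k,\bar k,\varepsilon,\delta$

1. Choose the proposals in one of two modes.
   - *Subset mode:* $I=\{k,\dots,\bar k\}$, and $P_i$ is uniform on the $k$-subsets of $\{1,\dots,i\}$.
   - *Prefix mode with parameter $m$:* $I$ consists of the $\min\{m,\bar k-k+1\}$ positions in $\{k,\dots,\bar k\}$ with the largest gaps, and $P_i$ is the point mass at $\{1,\dots,i\}$.
2. Let $w_i=(\sqrt\delta/\Lambda)\,e^{\varepsilon(g_i-1)/2}$ for $i\in I$.
3. Draw $y\sim Q_w$. If $y=\bot$, output $\bot$. Otherwise output the unordered set of elements whose ranks lie in $y$.

---

In prefix mode, $\Lambda=|I|\le m$. In subset mode, there are $\binom{r-1}{k-1}$ sets with largest rank $r$, and each has $\max_iP_i(y)=1/\binom rk$. Hence

$$\Lambda=\sum_{r=k}^{\bar k}\frac kr\ \le\ 1+k\ln\frac{\bar k}k. \tag{6}$$

Subset mode does not need to enumerate subsets. A set with largest rank $r$ has probability $F_r=\max_{i\ge r}v(w_i,A)/\binom ik$. So, with $F_{\bar k+1}=0$, one can draw $i$ with probability $(F_i-F_{i+1})\binom ik$ and return a uniform $k$-subset of $T_i$. The index $i$ must stay hidden. Each evaluation of $\Phi$ takes $O(\bar k)$ arithmetic operations. We treat real arithmetic, including the root $A(w)$, as exact.

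The privacy proof rests on the following lemma.

**Lemma 3.1.** *Let $\rho\ge1$. If $w_i/\rho\le w_i'\le\rho w_i$ for all $i$, then $A(w)/\rho\le A(w')\le\rho A(w)$.*

*Proof.* Write $A=A(w)$. We claim that for each $i$,

$$v(w_i',A/\rho)\le v(w_i,A)+(1-\rho^{-2})A^2/\Lambda. \tag{7}$$

The left side is at most $u=\min\{Aw_i,\rho^2\Lambda w_i^2\}$. If $\Lambda w_i\ge A$, then $u=Aw_i=v(w_i,A)$. Otherwise $v(w_i,A)=\Lambda w_i^2\ge\rho^{-2}u$ and $u\le Aw_i\le A^2/\Lambda$. In both cases (7) follows.

Multiply (7) by $P_i(y)$, maximize over $i$, and sum over $y$. By the definition of $\Lambda$,

$$\Phi(w',A/\rho)\le\rho^{-2}A^2+(1-A^2)+(1-\rho^{-2})A^2=1.$$

Thus $A(w')\ge A/\rho$. Exchanging $w$ and $w'$ gives the other bound. □

**Theorem 3.2.** ***ES** in subset mode is $(\varepsilon,\delta)$-DP. In prefix mode, $\mathbf{ES}(c)\preceq_{\varepsilon,\delta}\mathbf{ES}(c')$ for all neighbors such that at most $m$ of $g'_k,\dots,g'_{\bar k}$ are positive. In particular, prefix mode is $(\varepsilon,\delta)$-DP when $m=\bar k-k+1$.*

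*Proof.* Let $A,A'$ be the normalizers on $c,c'$. Each gap changes by at most 1, so in subset mode Lemma 3.1 gives $A\le e^{\varepsilon/2}A'$. In prefix mode the normalizer depends only on the sorted list of weights. The $j$th largest gap also changes by at most 1, so the same bound holds. In both modes, therefore, $\Pr[\mathbf{ES}(c)=\bot]\le e^\varepsilon\Pr[\mathbf{ES}(c')=\bot]$.

Let $\tilde P_i$ be $P_i$ with ranks replaced by the elements that hold them in $c$. A set $S$ is output with probability $\max_{i\in I}\tilde P_i(S)v(w_i,A)$. There are two kinds of positions.

- If $g_i\ge2$, then (5) gives $i\in I'$ and $\tilde P_i=\tilde P_i'$. Since $v$ is monotone and homogeneous of degree 2, $v(w_i,A)\le e^\varepsilon v(w_i',A')$.
- If $g_i\le1$, then $v(w_i,A)\le\Lambda w_i^2\le\delta/\Lambda$.

It follows that

$$\Pr[\mathbf{ES}(c)=S]\le e^\varepsilon\Pr[\mathbf{ES}(c')=S]+\frac\delta\Lambda\max_{i\in I}\tilde P_i(S).$$

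The last term sums to $\delta$ over all $S$. □

### 3.2 A REFINEMENT FOR LARGE k

To reach the optimal coefficient of $\ln s$, we first estimate the spread $h_k-h_{\bar k+1}$ with a small part of the budget. If the spread is much larger than $\sqrt s\,\ell$, adding noise to the counts succeeds without any gap. Otherwise few gaps are positive, because they are integers that sum to the spread.

Assume (3), so that $\Gamma>2$, and set

$$\delta_0=\frac\delta8,\quad \lambda=\frac{\varepsilon}{8\sqrt{s\ln(1/\delta_0)}},\quad b=\frac1\lambda\ln\frac{s\bar k}{k\delta_0},\quad B=\frac\Gamma\varepsilon\ln\frac1{\delta_0},\quad m=\lceil6b+2B+1\rceil.$$

---

**Algorithm 2 OS:** Optimal Stable

1. Let $z=h_k-h_{\bar k+1}+\mathrm{TLap}(\varepsilon/\Gamma,\delta_0)$.
2. If $z<6b+B$, run **ES** in prefix mode with parameter $m$ and budget $((1-1/\Gamma)\varepsilon,\delta_0)$. Output a uniform $k$-subset of the result, or $\bot$ if the result is $\bot$.
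3. Else, if $s=k$, draw $k$ elements of $T_{\bar k}$ one at a time without replacement, with probabilities proportional to $e^{\lambda c_a/2}$. Output this set.
4. Else, let $\tau=h_{\bar k+1}+3b+\mathrm{TLap}(\lambda,\delta_0)$. Keep each $a\in T_{\bar k}$ with $c_a+\mathrm{TLap}(\lambda,\delta_0/s)>\tau$, using independent noise. Output a uniform $k$-subset of the kept elements, or $\bot$ if there are too few.

---

**Theorem 3.3.** ***OS** is $(\varepsilon,\delta/2)$-DP. Whenever it executes Line 3 or Line 4, its output is correct.*

*Proof.* Fix neighbors $c,c'$ and a value of $z$ that is possible under $c$. Line 1 is $(\varepsilon/\Gamma,\delta_0)$-DP. By basic composition, it suffices to show that the remaining lines satisfy $\preceq_{(1-1/\Gamma)\varepsilon,\,3\delta_0}$.

We use three observations. The noise in Line 1 is at most $B$ in absolute value. We have $b>1$. Finally, advanced composition of at most $s$ steps with parameter $\lambda$ and $\zeta'=\delta_0$ gives $\varepsilon'\le\sqrt2\,\varepsilon/8+2s\lambda^2\le\varepsilon/4$.

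*Line 2.* The spread of $c$ is less than $6b+2B$, so the spread of $c'$ is less than $m$. Hence $c'$ has at most $m$ positive gaps in positions $k,\dots,\bar k$, and Theorem 3.2 applies.

In the other two cases, $h_k\ge h_{\bar k+1}+6b$.

*Line 3.* The output is correct by construction. Write $T=T_{\bar k}$ and $T'=T'_{\bar k}$, and choose a bijection $\pi:T\to T'$ that fixes $T\cap T'$. For $a\in T\setminus T'$ we have

$$c_a\ge c_{\pi(a)}\ge c'_{\pi(a)}-1\qquad\text{and}\qquad c'_{\pi(a)}\ge c'_a\ge c_a-1.$$

So $|c_a-c'_{\pi(a)}|\le1$ for all $a\in T$. After identifying $T$ with $T'$ through $\pi$, each draw satisfies $\preceq_{\lambda,0}$ in both directions. The outputs $S,S'$ therefore satisfy $\pi(S)\preceq_{\varepsilon/4,\delta_0}S'$.

An element $a\in T\setminus T'$ has $c_a\le h'_{\bar k+1}+1\le h_{\bar k+1}+2$. At every draw, some element of $T_k$ is still available. Hence

$$\Pr[\pi(S)\ne S]\le k\bar k\,e^{-\lambda(6b-2)/2}\le k\bar k\,e^{-2\lambda b}\le\delta_0,$$

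and so $S\preceq_{\varepsilon/4,\,2\delta_0}S'$.

*Line 4.* All noise here is at most $b$ in absolute value, so $\tau-h_{\bar k+1}\in[2b,4b]$. An element outside $T_{\bar k}$ could never pass the test. We may therefore regard the test as applied to every element of the domain.

Fix a value of $\tau$ that is possible under $c$. Under both $c$ and $c'$, all elements of $T_k$ pass and all elements outside $T_{\bar k}$ fail, where both sets are those of $c$. In particular, the output on $c$ is correct. Only $\bar k-k<s$ tests remain, and together they satisfy $\preceq_{\varepsilon/4,\,2\delta_0}$. Including the release of $\tau$ gives $\preceq_{\varepsilon/4+\lambda,\,3\delta_0}$, and $\varepsilon/4+\lambda\le\varepsilon/2\le(1-1/\Gamma)\varepsilon$. □

## 4 UTILITY ANALYSIS

We now bound the gap that each algorithm needs, and compare with **TS**.

**Theorem 4.1.** *Let $\varepsilon>0$, $\delta,\beta\in(0,1)$ and $g=\max_{k\le i\le\bar k}g_i$. If*

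$$g\ge1+\frac1\varepsilon\ln\frac{\Lambda^2}{\delta\beta},$$

*then **ES**, in either mode, outputs $\bot$ with probability at most $\beta$. Moreover, for any $\beta'\in(0,1)$, with probability at least $1-\beta-\beta'$ the output is contained in some $T_j$ with $j\in I$ and $g_j\ge g-\frac2\varepsilon\ln\frac{\Lambda}{\beta'}$.*

*Proof.* Choose $i\in I$ with $g_i=g$, and write $A=A(w)$. The hypothesis says that $w_i\ge\beta^{-1/2}$. Hence $\Lambda w_i\ge1>A$ and $v(w_i,A)=Aw_i$. Therefore

$$1\ge\sum_yQ_w(y)\ge\sum_yP_i(y)Aw_i=Aw_i,$$

which gives $Q_w(\bot)=A^2\le w_i^{-2}\le\beta$.

A position $j$ with $g_j<g-\frac2\varepsilon\ln\frac\Lambda{\beta'}$ has $v(w_j,A)\le Aw_j\le Aw_i\beta'/\Lambda\le\beta'/\Lambda$. So the outputs proposed only by such positions have total probability at most $\beta'$. □

With (6), this proves (2). Since $\Lambda\le\bar k-k+1\le \bar k$, the required gap is smaller than (1) for every choice of parameters. Table 1 evaluates the two guarantees.

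Table 1: Sufficient integer gap for $\varepsilon=1$, $\delta=10^{-6}$, $\beta=0.05$.

| $k$ | $\bar k$ | **TS**, by (1) | **ES**, by (2) |
|---|---|---|---|
| 10 | 10 | 78 | 18 |
| 50 | 250 | 91 | 27 |
| 10 | $10^6$ | 124 | 28 |

**TS** can optionally spend a further budget on the exponential mechanism inside the stable set. Prefix mode with $m=\bar k-k+1$ supports the same option, because it releases $T_i$ itself. Its required gap is also smaller than (1), although it is logarithmic in $\bar k$.

**Theorem 4.2.** *Under (3), $\varepsilon G^*\le\Gamma+O(\ln(\Gamma/\varepsilon))$. The bound is attained by a mechanism that reads only the top $\bar k+1$ elements and their counts.*

*Proof.* Let $\beta_0=\max\{\beta,\delta_0\}$ and

$$G=\left\lceil1+\frac{1}{(1-1/\Gamma)\varepsilon}\ln\frac{m^2}{\delta_0\beta_0}\right\rceil.$$

By Theorems 3.3 and 4.1, **OS** is $(G,\beta_0)$-useful. If $\beta<\delta_0$, modify it to output $T_k$ in place of $\bot$ whenever $\max_{k\le i\le\bar k}g_i\ge G$. The modified mechanism is $(G,0)$-useful. Each output distribution moves by at most $\delta_0$ in total variation, so the additive privacy parameter grows by at most $(1+e^\varepsilon)\delta_0\le\delta/2$. In either case we have an $(\varepsilon,\delta)$-DP mechanism that is $(G,\beta)$-useful.

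Since $b=O(\sqrt s\,\ell\,\Gamma^{3/2}/\varepsilon)$ and $B=O(\Gamma^2/\varepsilon)$, we have $\ln(m^2/(\delta_0\beta_0))\le\Gamma+O(\ln(\Gamma/\varepsilon))$. The theorem follows from $(1-1/\Gamma)^{-1}\le1+2/\Gamma$. □

## 5 LOWER BOUND

Assume (3). We arrange the elements in classes of growing size and attach a statistic $Y_x$ to the boundary between classes $x$ and $x+1$. A correct output forces $\sum_xY_x\ge1$. We show that boundaries with small gaps contribute little to this sum, because a few users can close them. Boundaries with large gaps also contribute little, because a few users can hide them among many smaller ones.

### 5.1 CLASSES AND BOUNDARIES

Let $\bar n=\bar k-k+s$. Either $s=k$ and $\bar n=\bar k$, or else $\bar n=2s-1$ and $\bar k<2k$. In both cases,

$$\bar n\ge2s-1,\qquad \min\{k,\bar n\}\le2s,\qquad \ell\le2+\ln(\bar n/s).$$

Set

$$\gamma=\begin{cases}\sqrt{1800\,\Gamma/s}&\text{if }s\ge1800\,\Gamma,\\ 2s/\delta&\text{otherwise.}\end{cases}$$

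Let $N_0=0$, $N_1=s$, and $N_{x+1}=\lceil(1+\gamma)N_x\rceil$ for $x\ge1$. Let $L$ be the last index with $N_L\le\bar n$. Now reset $N_L=\bar n$ and $N_{L+1}=\lceil(1+\gamma)\bar n\rceil$, and put $n_x=N_x-N_{x-1}$. Then

$$N_x/n_{x+1}\le1/\gamma\quad\text{and}\quad N_x/n_x\le1+1/\gamma\qquad(1\le x\le L). \tag{8}$$

Since $\gamma s\ge1$, each step of the recursion multiplies by at most $1+2\gamma$. So $L\ge\max\{1,\ln(\bar n/s)/\ln(1+2\gamma)\}$. If $s\ge1800\Gamma$, then $\bar n/s\ge3/2$ and $L=\Omega(\ell\sqrt{s/\Gamma})$. Otherwise $\ln(1+2\gamma)=O(\Gamma)$ and $L=\Omega(\ell/\Gamma)$. In both cases,

$$L=\Omega\big(\sqrt s\,\ell/\Gamma^{3/2}\big). \tag{9}$$

Take disjoint classes of elements $C_0,\dots,C_{L+1}$ with $|C_0|=k-s$ and $|C_x|=n_x$ for $x\ge1$. Let $\mathcal C$ be their union. For $1\le x\le L$, *boundary $x$* lies between $C_x$ and $C_{x+1}$. When the classes are ranked in order, it is at position $k-s+N_x\in[k,\bar k]$, and boundary $L$ is at position $\bar k$.

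For an output $S$, let $\sigma_x=|S\cap C_x|$ and

$$Y_x=\frac{N_x}s\left(\frac{\sigma_x}{n_x}-\frac{\sigma_{x+1}}{n_{x+1}}\right)\qquad(1\le x\le L).$$

Call the output *degenerate* if it is not a set or if $\sum_{x=1}^{L+1}\sigma_x>2s$, and put $Y=0$ in that case. For a set $J$ of boundaries, write $Y(J)=\sum_{x\in J}Y_x$.

A $k$-subset of $C_0\cup\dots\cup C_L$ is not degenerate and has $\sigma_{L+1}=0$. For such an output, summation by parts gives

$$\sum_{x=1}^LY_x=\frac1s\sum_{x=1}^L\sigma_x\ge1. \tag{10}$$

**Lemma 5.1.** *Let $J$ be a set of boundaries, no two consecutive. Suppose the law of $S$ is invariant under all permutations of $C_x\cup C_{x+1}$, for each $x\in J$. Then with probability at least $1-\delta$,*

$$|Y(J)|\le0.1\qquad\text{and}\qquad\sum_{x\in J}Y_x^2\le0.01. \tag{11}$$

*Proof.* Degenerate outputs satisfy (11). Condition on a nondegenerate output and on the totals $z_x=\sigma_x+\sigma_{x+1}$ for $x\in J$, which sum to at most $2s$. By invariance, the sets $S\cap(C_x\cup C_{x+1})$ are then independent uniform subsets of sizes $z_x$.

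Suppose first that $s\ge1800\Gamma$, so that $\gamma\le1$. Each $Y_x$ is a sum of $z_x$ draws without replacement from a population of mean zero. By (8), the population has range at most $\Delta=3/(\gamma s)$. Hoeffding's inequality for sampling without replacement [19] gives $\mathbb E e^{tY_x}\le e^{t^2z_x\Delta^2/8}$ for all real $t$. Hence each of the events

$$|Y_x|>\Delta\sqrt{z_x\Gamma}\quad(\text{for }z_x>0),\qquad\qquad |Y(J)|>\Delta\sqrt{2s\Gamma}$$

has probability at most $2e^{-2\Gamma}\le2(\delta/s)^2$. There are at most $2s+1$ such events, so their union has probability at most $6\delta^2\le\delta$. Outside the union, (11) holds because $2s\Gamma\Delta^2=0.01$.

Otherwise $\gamma=2s/\delta$. By (8), $\mathbb E\sum_{x\in J}\sigma_x\le2s/\gamma=\delta$. So with probability at least $1-\delta$ all these $\sigma_x$ vanish, and then $\sum_{x\in J}|Y_x|\le2/\gamma\le0.1$. □

### 5.2 A STAIRCASE OF GAPS

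Write $\eta=\delta/\varepsilon$ and $\mu=\ln(1/(24\eta))$.

**Lemma 5.2.** *Let $r_0\ge0$ and $d,R,\kappa\ge1$ be integers, and let $W=r_0+2dR$. Suppose that*

$$\varepsilon(2r_0+1)\le\mu,\qquad 2\varepsilon d\le\mu,\qquad \kappa\ge1200\,e^{2\varepsilon d},\qquad 2\kappa^R(2W+2)\le L.$$

*Then no $(\varepsilon,\delta)$-DP mechanism is $(2W+1,1/2)$-useful.*

*Proof.* Suppose that $\mathcal M$ is such a mechanism.

*Symmetrization.* Apply a uniform random permutation of $\mathcal C$ to the input of $\mathcal M$, and its inverse to the output. This preserves privacy. It also preserves usefulness on inputs with $g_{\bar k}\ge1$, where $T_{\bar k}$ does not depend on tie-breaking. The output law is now invariant under every permutation of $\mathcal C$ that preserves the histogram.

*The hard input.* Inside $\{1,\dots,L\}$, choose $1+\kappa+\dots+\kappa^R\le2\kappa^R$ disjoint blocks of the form $\{x-W,\dots,x+W+1\}$. Call the middle boundary $x$ of each block a *site*. Given a radius $r(x)\in\{0,\dots,W\}$ for each site, define the depth of class $j$ as

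$$\begin{cases}\min\{j,\ x-r(x)\}&\text{if }x-W\le j\le x\text{ for a site }x,\\ \max\{j,\ x+1+r(x)\}&\text{if }x<j\le x+W+1\text{ for a site }x,\\ j&\text{otherwise.}\end{cases}$$

Give each element of $C_j$ the count $L+2$ minus this depth, and give elements outside $\mathcal C$ the count 0.

The counts are nonincreasing in $j$. Site $x$ has gap $2r(x)+1$, and every other boundary has gap 0 or 1. Boundary $L$ has gap 1, so $T_{\bar k}=C_0\cup\dots\cup C_L$. Changing all radii by at most $d$ changes each count by at most $d$.

Partition the sites uniformly at random into sets $J_0,\dots,J_R$ with $|J_u|=\kappa^{R-u}$. Give the sites in $J_u$ radius $r_0+2du$, and call the resulting histogram $c$. The single site in $J_R$ has gap $2W+1$. So the output on $c$ satisfies (10) with probability at least $1/2$.

*Small gaps.* Let $J$ be one of three sets: $J_0$, the odd boundaries that are not sites, or the even boundaries that are not sites. For each $x\in J$, raise the count of $C_{x+1}$ to that of $C_x$. This adds at most $2r_0+1$ to any count, and Lemma 5.1 applies to the new histogram. By group privacy, the output on $c$ violates (11) for $J$ with probability at most

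$$e^{\varepsilon(2r_0+1)}(\delta+\eta)\le1/12.$$

*Large gaps.* Let $U=Y/\max\{1,\|Y\|_2\}$ and $\theta=1/(\kappa+1)$, and put $K_u=J_u\cup J_{u-1}$. For $p\in\{0,1\}$ define

$$X_p=\sum_u\sum_{x\in J_u}U_x^2,\qquad Z_p=\sum_u\big(U(J_u)-\theta\,U(K_u)\big),$$

where $u$ runs over the members of $\{1,\dots,R\}$ with parity $p$. For these $u$, the sets $K_u$ are disjoint.

Form a histogram $c^{(p)}$ by giving all sites in each such $K_u$ the radius $r_0+(2u-1)d$, and then adding $d$ to every count in $\mathcal C$. All entries of $c^{(p)}-c$ lie in $\{0,\dots,2d\}$.

Run the mechanism on $c^{(p)}$. Condition on the sets $K_u$, on the parts of the partition outside them, and on the output. The input does not depend on how each $K_u$ is split. So the $J_u$ are independent uniform subsets of the $K_u$, of relative size $\theta$. This gives $\mathbb EX_p\le\theta$. Each summand of $Z_p$ has mean zero and variance at most

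$$\theta(1-\theta)\frac{|K_u|}{|K_u|-1}\sum_{x\in K_u}U_x^2\ \le\ \theta\sum_{x\in K_u}U_x^2,$$

where we used $|K_u|\ge1/\theta$. Hence $\mathbb EZ_p^2\le\theta$.

By Markov's inequality, $X_p+Z_p^2>0.04$ has probability at most $50\theta$ on input $c^{(p)}$. Apply group privacy for each fixed partition and average over partitions. On input $c$, the same event has probability at most

$$e^{2\varepsilon d}(50\theta+\eta)\le1/24+1/24=1/12.$$

*Contradiction.* The five bad events have total probability at most $5/12<1/2$. So some partition and output satisfy (10) and avoid all five. For these,

$$\|U\|_2^2\le2(0.04)+3(0.01)<1,$$

which forces $U=Y$. Therefore

$$Z_0+Z_1=(1-2\theta)\sum_{u=1}^RY(J_u)+\theta\,Y(J_R)-\theta\,Y(J_0).$$

Here $|Z_p|\le0.2$, $|Y(J_0)|\le0.1$ and $\theta<1/1200$. Also $|Y(J_R)|\le1$, because $J_R$ is a single site. So $\sum_{u\ge1}Y(J_u)\le0.41$. Adding the three sets of small gaps gives $\sum_xY_x\le0.71$, which contradicts (10). □

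**Theorem 5.3.** *Under (3), $\varepsilon G^*\ge\Gamma-O\big(\ln(\Gamma/\varepsilon)+\Gamma/\ln(1/\delta)\big)$.*

*Proof.* By (3), $\eta\le\sqrt\delta$. If $\mu<20$, then $\ln(1/\delta)=O(1)$ and the claim is trivial for a large implied constant. So assume $\mu\ge20$, which gives $\mu\ge\frac13\ln(1/\delta)$.

*Failure probability $1/2$.* Suppose a private mechanism is $(G_0,1/2)$-useful, for an integer $G_0\ge1$. Take infinitely many disjoint sets $T$ of size $\bar k$. On the zero histogram, the events "the output is a $k$-subset of $T$" are disjoint, so some have arbitrarily small probability. On the histogram $G_0\mathbf 1_T$, the event has probability at least $1/2$. Group privacy gives $1/2\le e^{\varepsilon G_0}\eta$, and so

$$\varepsilon G_0\ge\mu. \tag{12}$$

Let $\nu=\ln(\sqrt s\,\ell)-\alpha\ln(\Gamma/\varepsilon)$. By (9), we can choose the absolute constant $\alpha>0$ so that $2e^\nu(\Gamma/\varepsilon+2)\le L$. We claim that

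$$\varepsilon G_0\ge\mu+2\nu-22-20\Gamma/\mu. \tag{13}$$

If $\nu\le10$, this follows from (12). Otherwise let $R=\lceil\nu/\mu\rceil$, so that $10\le\nu/R\le\mu$, and set

$$\kappa=\lfloor e^{\nu/R}\rfloor,\qquad d=\left\lfloor\frac{\nu/R-8}{2\varepsilon}\right\rfloor\ge1,\qquad r_0=\left\lfloor\frac{\mu/\varepsilon-1}2\right\rfloor.$$

The first three conditions of Lemma 5.2 hold, the third because $1200e^{-8}<1/2$. The fourth holds because $\kappa^R\le e^\nu$ and $2\varepsilon W\le\mu+2\nu\le\Gamma$. Hence $G_0>2W+1$, and

$$\varepsilon G_0>\varepsilon(2r_0+1)+4\varepsilon dR\ge(\mu-2)+(2\nu-20R).$$

Since $R\le1+\Gamma/\mu$, this proves (13).

*General $\beta$.* Take a private mechanism that is $(G^*,\beta)$-useful, and let

$$t=\max\left\{0,\left\lfloor\frac1\varepsilon\ln\frac1{2(\beta+\eta)}\right\rfloor\right\},\qquad G_0=\max\{1,G^*-t\}.$$

Suppose $g_i\ge G_0$ for some $k\le i\le\bar k$. Adding $t$ to every count in $T_i$ raises this gap to at least $G^*$ and leaves $T_{\bar k}$ unchanged. If $t>0$, group privacy bounds the failure probability on the original input by $e^{\varepsilon t}(\beta+\eta)\le1/2$. If $t=0$, it is at most $\beta\le1/2$.

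So the mechanism is $(G_0,1/2)$-useful. By (12), $G_0>1$, and therefore $G^*=G_0+t$. It remains to combine (13) with

$$\varepsilon t\ge\ln\frac1{\max\{\beta,\delta\}}-\ln\frac4\varepsilon-1\qquad\text{and}\qquad\mu=\ln\frac1\delta-\ln\frac{24}\varepsilon.\qquad\square$$

## 6 PRIVATE GENERAL QUERIES

The method of [3] also applies to stable queries other than top-$k$ sets, and so does Lemma 3.1. Let $f_1,\dots,f_m$ be arbitrary functions of a dataset $D$. Let $q_1,\dots,q_m\ge0$ be sensitivity-1 scores such that $q_i(D)>0$ implies $f_i(D')=f_i(D)$ for every neighbor $D'$. The distance to instability [5] is one such score.

**Theorem 6.1.** *For $\varepsilon>0$ and $\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-DP mechanism that outputs either $\bot$ or a pair $(i,f_i(D))$. For every $\beta\in(0,1)$, it outputs $\bot$ with probability at most $\beta$ whenever $\max_iq_i(D)\ge\frac1\varepsilon\ln\frac{m^2}{\delta\beta}$.*

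*Proof.* Let $P_i$ be the point mass at $i$, so that $\Lambda=m$, and put $w_i=(\sqrt\delta/m)e^{\varepsilon q_i(D)/2}$. Draw from $Q_w$, and attach $f_i(D)$ if the result is $i$.

By Lemma 3.1, the probabilities of $\bot$ and of each index change by a factor of at most $e^\varepsilon$ between neighbors. An index with $q_i(D)>0$ carries the same value on both datasets. The other indices have total probability at most $m\cdot m(\sqrt\delta/m)^2=\delta$. This proves privacy. The bound on $\bot$ follows from $w_i\ge\beta^{-1/2}$, exactly as in Theorem 4.1. □

Unlike the First Stable algorithm of [3], this mechanism needs all $m$ queries in advance.

## 7 CONCLUSION

The gap needed to release $k$ of the top $\bar k$ elements grows only doubly logarithmically with $\bar k$, and (4) gives its value to first order. The saving comes from keeping the position of the gap hidden, and from running the search and the stability test on one budget.

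Our lower bound covers all algorithms that work from the histogram. It does not address algorithms that inspect individual records. We have also not treated the partial answers of fewer than $k$ elements that **TS** can return when the gap condition fails, and our comparisons are between proved guarantees rather than experiments.
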